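# Universality of the Sample Spectrum for Smooth High-dimensional Data without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests of sphericity and identity reduce the sample eigenvalues to a few moments. This paper asks how much of the spectrum can be discarded when the data are not built from independent entries. The dimension $p$ and the sample size $n$ grow proportionally, and the data matrix has a positive density whose logarithm has Hessian at least $-L$. The dependence between variables and between observations is otherwise arbitrary. If $L$ and the expected largest sample eigenvalue are bounded, then $o(n)$ local moments are asymptotically sufficient for the spectrum: given them, all the eigenvalues follow one explicit law, up to a vanishing error in total variation. If the typical spacing of the singular values is $o(L^{-1/2})$, then the empirical distribution of spacing ratios converges to that of the Gaussian orthogonal ensemble. For bounded $L$, this needs only a bounded moment of some order above one. The conclusion can fail for spacings of order $L^{-1/2}$.

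**Keywords:** Sphericity test; Identity test; Dependent data; Asymptotic sufficiency; Total variation; Bulk universality.

## 1. Introduction

Let $X$ be a real $p\times n$ data matrix whose columns have covariance matrix $\Sigma_p$, and let $S_n=XX'/n$. Two basic hypotheses of multivariate analysis are sphericity and identity:

$$H_{0a}:\Sigma_p=\sigma^2\mathrm I_p,\qquad H_{0b}:\Sigma_p=\mathrm I_p. \tag{1}$$

Ledoit and Wolf (2002) and Srivastava (2005) test them with two moments of the eigenvalues of $S_n$. Fisher et al. (2010) use four. Yuan et al. (2021) construct four-moment tests for non-normal data $X=\Sigma_p^{1/2}W$, where $W$ has independent and identically distributed (i.i.d.) entries, and report a gain in power against spikes.

That work raises two questions. Which part of the spectrum can be dropped without costing any test its power? Does the answer depend on the independent entries of $W$? For normal data with one subcritical spike, Onatski et al. (2013) showed that the log-likelihood ratio of the eigenvalues is asymptotically a smooth linear spectral statistic. For general data, one has to show that the fine arrangement of the eigenvalues does not depend on the population. This is a form of the universality problem of random matrix theory (RMT).

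Bulk universality for sample covariance matrices with independent entries was developed by Erdős et al. (2012), Tao and Vu (2012) and Pillai and Yin (2014). For symmetric matrices it is also known under decaying correlations (Che (2017); Erdős et al. (2019)), for perturbative several-matrix models (Figalli and Guionnet (2016)), and for Gaussian perturbations of a matrix with a regular local density (Landon and Yau (2017)). Aggarwal et al. (2021) treat independent heavy-tailed entries. For covariance matrices with dependent coordinates, recent work covers linear spectral statistics (Yin and Zhou (2026)) and the largest eigenvalue (Chen and Lyu (2026)). Each of these results uses a specific structure to locate the eigenvalues.

We replace such structure by a lower bound $-L$ on the Hessian of the log-density of $X$, and prove two theorems for $p/n\to c\in(0,\infty)$.

1) If $L$ and $E\|S_n\|$ are bounded, then $o(n)$ local moments determine the law of the whole spectrum, up to $o(1)$ in total variation. Any eigenvalue test can be replaced by a test based on them, with the same asymptotic size and power.

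2) If the typical spacing of the singular values is $o(L^{-1/2})$, then the spacing ratios, averaged over the spectrum, are asymptotically those of the Gaussian orthogonal ensemble (GOE). No limiting spectral distribution or finite variance is required.

To our knowledge, neither conclusion was known under a smoothness condition alone, without structural assumptions on the dependence.

The proofs use no local law. Log-convexity survives averaging over rotations, so the population acts on the singular values through a force that is monotone in the index, apart from a linear term. A related use of convexity appears in McSwiggen and Novak (2022). We then drive two singular value diffusions by the same noise, as in Śniady (2002) and Bourgade et al. (2016). Their spacings form an order-preserving system, as Tsai (2016) observed for Dyson's model. This lets us adapt the argument of Liggett (1976) and Rezakhanlou (1991) for attractive particle systems, in which discrepancies of opposite sign cancel. Using the convexity of the logarithmic interaction within small blocks comes from Erdős et al. (2012) and Bourgade et al. (2014).

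Section 2 gives the assumptions and two lemmas. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

## 2. Local moments and the joint law of the eigenvalues

Put $m=\min(p,n)$ and $d=|p-n|$. Let $\lambda_1<\dots<\lambda_m$ be the nonzero eigenvalues of $S_n$, and let $s_i=\sqrt{n\lambda_i}$ be the singular values of $X$. Their spacings are

$$g_i=s_i-s_{i-1},\qquad 1\le i\le m,\qquad s_0=0.$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $G$ for a $p\times n$ matrix of i.i.d. $N(0,1)$ variables.

**Assumption 1:** $p/n\to c\in(0,\infty)$.

**Assumption 2:** $X$ has a positive density $\rho$ on $\mathbb R^{p\times n}$, and $\log\rho(X)+L|X|^2/2$ is convex for some $L=L_n>0$.

**Assumption 3:** $L$ and $M=(E\lambda_m)^{1/2}$ are bounded as $n\to\infty$.

Assumption 3 is imposed only where it is named. Constants $C$ depend only on bounds for $p/n$ and $n/p$, and on the integer $k$ of Section 3.2. We take $n\ge2$ and $m\ge k+2$.

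Divide $[0,\infty)$ into bins $B=[jh,(j+1)h)$ of width $h$. The local moments of orders zero and one are

$$H_h=\Big(N_B,\ \sum_{\sqrt{\lambda_i}\in B}\sqrt{\lambda_i}\Big)_B,\qquad N_B=\#\{i:\sqrt{\lambda_i}\in B\}.$$

A value of $H_h$ confines $s$ to a bounded convex polytope. Let $Q_h$ be the probability law on this polytope with density proportional to

$$J(s)=\prod_{i<j}(s_j-s_i)(s_j+s_i)\prod_i s_i^{\,d}. \tag{2}$$

For a single bin $B$, define $Q_B$ in the same way, with every singular value outside that bin also held fixed. Neither law involves the population.

Replacing $X$ by $\sqrt L\,X$ reduces Assumption 2 to $L=1$. Call such a law *regular* if $\rho$ is invariant under left and right orthogonal transformations and $\log\rho+|X|^2/2$ is smooth with bounded first and second derivatives. Appendix B shows that regular laws approximate the general case.

**Lemma 2.1:** *Under Assumptions 1 and 2 with $L=1$, the density of $s$ is proportional to*

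$$J(s)\exp\{F(s)-|s|^2/2\},\qquad 0<s_1<\dots<s_m, \tag{3}$$

*where $F$ is convex on $\mathbb R^m$ and invariant under permutations and sign changes. If the law is regular, then $F_i=\partial F/\partial s_i$ satisfies*

$$0\le F_1\le\dots\le F_m,\qquad Ee^{F_m-s_m}\le e^{1/2},\qquad E\Omega^2\le \frac{Cn}{\log^2n}, \tag{4}$$

*where $\Omega=\max\{|F_i-F_j|:|s_i-s_j|\le1\}$.*

Let $g,g'$ be two spacing vectors and let $0<\varepsilon\le1$. Call an interval of indices $W\subset\{2,\dots,m\}$ *mixed* if it contains $i$ and $j$ with $g_i\ge g_i'$ and $g_j<e^{-\varepsilon}g_j'$.

**Lemma 2.2:** *Let Assumptions 1 and 2 hold with $L=1$.*

*(i) There is a coupling in which $g_i(X)\ge g_i(G)$ for all $1\le i\le m$.*

*(ii) If the law is regular and $a\ge1$, there is a coupling of $g=g(X)$ and $g'=g(aG)$ such that, for every family of disjoint intervals $W$,*

$$E\sum_{W\ \mathrm{mixed}}\frac{(\min_{i\in W}g_i')^2}{(\sum_{i\in W}g_i')^3}\le\frac{Ca\sqrt n}{\varepsilon}. \tag{5}$$

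Part (i) transfers lower-tail bounds for spacings, and for the smallest eigenvalue, from normal data to the whole class. Part (ii) says that when $a$ is small compared with $\sqrt n$, the two spacing sequences rarely cross.

## 3. Main results

### 3.1. *A sufficient statistic for eigenvalue tests*

Let $s^h$ be obtained from $s$ by keeping $H_h$ and resampling from $Q_h$. Define $s^B$ likewise with $Q_B$. We write $d_{TV}$ for the total variation distance between laws.

**Theorem 3.1:** *Under Assumptions 1 and 2, for every $h>0$,*

$$d_{TV}(s,s^h)\le CL^{3/4}M^{1/2}\frac{nh}{\sqrt{\log n}}, \tag{6}$$

$$\sum_B d_{TV}(s,s^B)\le CLMnh. \tag{7}$$

Suppose that Assumption 3 also holds, and take $h=K/n$ with $K\to\infty$ and $K=o(\sqrt{\log n})$. The expected number of occupied bins is at most $1+M/h=o(n)$, and the right side of (6) tends to zero. Thus all but a vanishing fraction of the degrees of freedom in the spectrum can be simulated without knowing the population.

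Individual bins can be much wider. By (7), the average error over the bins in a fixed interval is $O(nh^2)$, which vanishes for $h=o(n^{-1/2})$.

**Remark 3.1:** *Let $\varphi(s)\in[0,1]$ be any eigenvalue test of either hypothesis in (1). The test $\varphi^*=\int\varphi\,dQ_h$ depends only on $H_h$. Its rejection probability differs from that of $\varphi$ by at most the right side of (6), under every null or alternative law satisfying Assumptions 1 and 2.*

### 3.2. *The law of the spacings*

The local density of eigenvalues may be random and need not converge. We therefore use ratios of spacings, as in Oganesyan and Huse (2007). Fix $k\ge1$ and set

$$r_i=\log\frac{g_{i+1}}{g_i},\qquad \Phi(X)=\frac1m\sum_{i=2}^{m-k}\phi(r_i,\dots,r_{i+k-1}),$$

where $|\phi|\le1$ and $|\phi(x)-\phi(y)|\le\sum_l|x_l-y_l|$.

Let $\mathrm{Sine}_1$ be the bulk limit of the GOE. Let $\nu_k$ be the law of $k$ successive logarithmic spacing ratios under its Palm measure, that is, as seen from a typical point. Finally, put

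$$\tau=\frac1m\sum_{i=1}^mE\min(1,\sqrt L\,g_i).$$

The condition $\tau\to0$ means that a randomly chosen spacing is $o_P(L^{-1/2})$.

**Theorem 3.2:** *Let Assumptions 1 and 2 hold.*

*(i) $E|\Phi(X)-E\Phi(G)|\le C\tau^{1/60}$.*

*(ii) If $\tau\to0$, then $\Phi(X)\to\int\phi\,d\nu_k$ in probability.*

*(iii) If Assumption 3 holds and $I$ is an independent uniform index in $\{2,\dots,m-k\}$, then the law of $(r_I,\dots,r_{I+k-1})$ converges to $\nu_k$ in total variation.*

## 4. Examples

### 4.1. *Populations covered*

Assumption 2 holds in the following cases.

Case 1: The observations are independent, with positive densities whose scores are $L$-Lipschitz. The coordinates of an observation may depend on each other in any way.

Case 2: $X=\Sigma_p^{1/2}W$, where the entries of $W$ are i.i.d. with a positive density $f$ and $(\log f)''\ge-L_0$. Here $L=L_0/\lambda_{\min}(\Sigma_p)$. This includes logistic entries and Student's $t$ entries with any number of degrees of freedom.

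Case 3: $X=A+\sigma G$, where $A$ is any random matrix independent of $G$. Here $L=\sigma^{-2}$, since $\rho(X)e^{|X|^2/(2\sigma^2)}$ is a mixture of exponentials of linear functions. This includes all normal arrays whose $pn\times pn$ covariance matrix is at least $\sigma^2\mathrm I$, with no decay of correlations.

Case 4: The law of $X$ is a mixture of laws satisfying Assumption 2 with a common $L$.

### 4.2. *The spacing condition*

**Proposition 4.1:** *Let $1<q\le2$ and $\mu_q=L^{q/2}(np)^{-1}\sum_{a,b}E|X_{ab}|^q$.*

*(i) Under Assumptions 1 and 2, $\tau\le C(\mu_qn^{1-q})^{1/(q+1)}$. Hence Theorem 3.2(ii) applies when $\mu_q=o(n^{q-1})$.*

*(ii) There are laws satisfying Assumptions 1 and 2 with $L=1$, $\mu_2=O(n)$ and $m^{-1}\sum_iEg_i=O(1)$ for which the conclusion of Theorem 3.2(ii) fails.*

For entries with bounded second moments, the condition in (i) is met whenever $L=o(n)$, and (ii) shows that $L=O(n)$ is not enough. For i.i.d. Student's $t$ entries, (i) covers every number of degrees of freedom greater than one.

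## 5. Concluding remarks

Under Assumptions 1–3, the information that the spectrum holds about the population lies asymptotically in $o(n)$ local moments. Under Assumptions 1 and 2 and $\tau\to0$, the spacing ratios have GOE statistics. Neither fact needs independent entries.

Some limits should be noted. Assumption 2 excludes discrete, uniform and gamma entries unless noise is added. Theorem 3.2 averages over the index, whereas several works cited in Section 1 treat a fixed index or energy in their own models. Theorem 3.1 concerns a growing number of local moments, and does not say that four power moments suffice. We have not proved that the factor $\sqrt{\log n}$ in (6) is optimal.

## Appendix A. Preliminary results

We use the following known facts.

**(a)** If a $p\times n$ matrix has a density $\rho$ invariant under left and right orthogonal transformations, its ordered singular values have density proportional to $J(s)\rho(\operatorname{diag}s)$. Also, $n\le E\|G\|^2$ and $E\|G\|\le\sqrt n+\sqrt p$.

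**(b)** Let $Q$ have density $e^{-U}$ on an open convex set, with $\nabla^2U>0$. Then
$$\operatorname{Var}_Q\Psi\le E_Q\langle(\nabla^2U)^{-1}\nabla\Psi,\nabla\Psi\rangle$$
(Brascamp and Lieb (1976)). Suppose further that $\nabla^2U\ge\mathsf K$ for a constant positive definite matrix $\mathsf K$, and let $dP/dQ\propto e^\psi$. Then

$$\mathrm{KL}(P\,|\,Q)\le\tfrac12E_P|\mathsf K^{-1/2}\nabla\psi|^2,\qquad d_{TV}(P,Q)\le CE_P|\mathsf K^{-1/2}\nabla\psi|. \tag{A1}$$

These are the Gaussian logarithmic Sobolev and $L^1$ Poincaré inequalities, transferred by the contraction theorem of Caffarelli (2000).

**(c)** If $q(x)=P(x)e^{-x^2/2}$ and $P$ is a polynomial of degree at most $N$, with $N\ge1$, then $\int_{\mathbb R}|q'|\le C\sqrt N\int_{\mathbb R}|q|$. This is the Markov–Bernstein inequality for the Hermite weight (Freud (1977); Lubinsky (2007)).

**(d)** For $X=G$, let $\varrho$ be the limiting probability density of the $\sqrt{\lambda_i}$. For $x$ in the interior of its support, the points $m\varrho(x)(\sqrt{\lambda_i}-x)$ converge in law to $\mathrm{Sine}_1$ with unit intensity (Nagao and Wadati (1991); Jacquot and Valkó (2011)).

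**Lemma A.1:** *Let $\gamma_i=g_i(G)$ and $\zeta_i=\log\gamma_i$. For every Lipschitz function $\Psi$ of $(\zeta_2,\dots,\zeta_m)$ and every $\theta>0$,*

$$\operatorname{Var}\Psi\le E\sum_{i\ge2}(\partial\Psi/\partial\zeta_i)^2, \tag{A2}$$

$$\sum_{i\ge2}P(\gamma_i\le\theta/\sqrt n)\le C\theta m,\qquad E\sum_i\gamma_i\le C\sqrt n. \tag{A3}$$

*Proof.* In the variables $\gamma_i$, the function $J$ is a product of positive linear forms, which include $\gamma_2,\dots,\gamma_m$. The Hessian of $|s|^2/2-\log J$ is therefore positive definite and at least $\operatorname{diag}(0,\gamma_2^{-2},\dots,\gamma_m^{-2})$. Fact (b) gives (A2).

Next, choose one singular value $x$ uniformly at random. Given the set of the others, its density on $(0,\infty)$ is proportional to $|q|$, where
$$q(x)=x^de^{-x^2/2}\prod_l(x^2-s_l^2)$$
and the product runs over the others. If one of them lies in $[x-\eta,x)$, then $|q(x)|\le\int_{x-\eta}^x|q'|$. By (c), this event has conditional probability at most
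$$\eta\int_{\mathbb R}|q'|\Big/\int_0^\infty|q|\le C\eta\sqrt n.$$
Taking $\eta=\theta/\sqrt n$ gives the first part of (A3). The second follows from $\sum_i\gamma_i=\|G\|$. ∎

## Appendix B. Proof of Lemma 2.1

**Convexity.** Let $\bar\rho(X)=E\rho(O_1XO_2)$, where $O_1,O_2$ are independent Haar orthogonal matrices. This averaging does not change the law of $s$. By Hölder's inequality, an average of log-convex functions is log-convex. Hence $\widetilde F=\log\bar\rho+|X|^2/2$ is finite, convex and invariant. Fact (a) gives (3) with $F(s)=\widetilde F(\operatorname{diag}s)$.

**Approximation by regular laws.** For large $R$, take $\inf_Y\{\widetilde F(Y)+R|X-Y|\}$ and convolve it with a smooth radial probability density supported in the ball of radius $R^{-2}$. The result is convex, invariant and smooth, with bounded first and second derivatives. It is at most $\widetilde F+1/R$ and tends pointwise to $\widetilde F$.

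By dominated convergence, for fixed $n$ and $p$, the corresponding laws of $s$ converge in total variation. The moment $Es_m^2$ also converges if it is finite. It therefore suffices to prove Lemma 2.2(i), Theorem 3.1 and Theorem 3.2(i) for regular laws. For the coupling one passes to a weak limit, and for the sum in (7) one uses Fatou's lemma.

**The first two bounds in (4).** The gradient of a convex function is monotone. Comparing $s$ with its image under a transposition or a sign change gives $(F_i-F_j)(s_i-s_j)\ge0$ and $F_is_i\ge0$. This is the first bound.

Adding one to $s_m$ maps the domain in (3) into itself and increases $J$. By convexity, it multiplies the density by at least $\exp(F_m-s_m-1/2)$. Integration gives the second bound.

**The bound on $\Omega$.** Let $x$ be $s$ with uniformly random order and signs. Its density on $\mathbb R^m$ is proportional to $|J(x)|e^{F(x)-|x|^2/2}$. Write $x_1=v-u$ and $x_2=v+u$, and condition on $v,x_3,\dots,x_m$. The conditional density of $u$ has the form

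$$\pi(u)\propto|u|\,e^{f(u)-u^2}\prod_{l=1}^N|a_l^2-u^2|,\qquad N\le n+p.$$

Here the $a_l$ are the numbers $v\pm x_j$ for $j\ge3$, together with $d$ copies of $v$. The function $f$ is even and convex, and $f'(u)=F_2(x)-F_1(x)$.

Define a probability density, bounded by one, by

$$w(r)=r^{-2}\mathbf 1\{1\le r\le\sqrt n\}+n^{-1}\mathbf 1\{\sqrt n<r\le2\sqrt n\}.$$

It satisfies $\int rw\ge\frac12\log n$ and $\int r^2w\le4\sqrt n$. We claim that for $0<u\le1/2$ and real $a$ with $|a|\ne u$,

$$\int w(r)\log\frac{|a^2-r^2|}{|a^2-u^2|}\,dr\ge-\frac C{\sqrt n}. \tag{B1}$$

If $|a|<u$, the integrand is nonnegative. Otherwise $|a^2-u^2|\le a^2$, so it suffices to bound $\int w\log|1-r^2/a^2|$ from below.

We have $\int_0^\infty r^{-2}\log|1-r^2/a^2|\,dr=0$, and this integrand changes sign once, from negative to positive. Its integral over $[1,\infty)$ is therefore nonnegative. Replacing the weight $r^{-2}\mathbf 1\{r\ge1\}$ by $w$ adds $n^{-1/2}\Xi(|a|/\sqrt n)$, where

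$$\Xi(b)=\int_1^\infty\big(\mathbf 1\{t\le2\}-t^{-2}\big)\log|1-t^2/b^2|\,dt.$$

The weight in $\Xi$ has total mass zero, so the logarithm may be replaced by $\log|t^2-b^2|$. Thus $\Xi$ extends continuously to $[0,\infty)$. It tends to zero at infinity, so it is bounded. This proves (B1).

For $0<u\le1/2$ and $r\ge1$, convexity gives $f(r)-f(u)\ge f'(u)r/2$. By Jensen's inequality and (B1),

$$0\ge\log\int w\pi\ge\int w\log\pi\ge\log\pi(u)+\tfrac14f'(u)\log n-C\sqrt n.$$

Integrating in $u$ and using symmetry,

$$E\big[e^{|F_2(x)-F_1(x)|(\log n)/4}\,\mathbf 1\{|x_2-x_1|\le1\}\big]\le e^{C\sqrt n}.$$

Given $s$, each ordered pair $(s_i,s_j)$ with $i\ne j$ equals $(x_1,x_2)$ with probability at least $1/(4m^2)$. Hence $Ee^{\Omega(\log n)/4}\le1+4m^2e^{C\sqrt n}$. The last bound in (4) follows by integrating the resulting tail bound. ∎

## Appendix C. Proof of Lemma 2.2

Assume that the law is regular.

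**Monotonicity of the drift.** Put $b_0=0$ and

$$b_i=\partial_i\log J=\frac d{s_i}+\sum_{l\ne i}\Big(\frac1{s_i-s_l}+\frac1{s_i+s_l}\Big).$$

Regard $\beta_i=b_i-b_{i-1}$ as a function of $g$. Then

$$\beta_1=\frac d{g_1}-2g_1\sum_{l\ge2}\frac1{(s_l-s_1)(s_l+s_1)},$$

and, for $i\ge2$,

$$\beta_i=\frac2{g_i}-g_i\Big[\frac d{s_is_{i-1}}+\sum_{l\ne i-1,i}\Big(\frac1{|s_i-s_l||s_{i-1}-s_l|}+\frac1{(s_i+s_l)(s_{i-1}+s_l)}\Big)\Big]. \tag{C1}$$

Each factor in a denominator is a nonnegative linear combination of spacings. This gives two properties:

(P1) $\beta_i$ is nondecreasing in $g_j$ for every $j\ne i$.

(P2) $\sum_i\beta_i=b_m$ is nonincreasing in every $g_j$.

For two spacing vectors, let $\mathcal N=\{i:g_i'>g_i\}$, let $\underline g$ be their coordinatewise minimum, and set

$$D=\sum_{i\notin\mathcal N}\{\beta_i(g')-\beta_i(\underline g)\}.$$

By (P1), every term of $D$ is nonnegative, and $\beta_i(g)\ge\beta_i(\underline g)$ for $i\in\mathcal N$. With (P2), this gives

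$$\sum_{i\in\mathcal N}\{\beta_i(g')-\beta_i(g)\}\le b_m(g')-b_m(\underline g)-D\le-D. \tag{C2}$$

Suppose that $W$ is mixed, with $i,j$ as in the definition. Then $i\notin\mathcal N$. Let $g''$ be $g'$ with its $j$th coordinate multiplied by $e^{-\varepsilon}$. By (P1), $\beta_i(\underline g)\le\beta_i(g'')$.

In (C1), consider $l=j$ if $j>i$, and $l=j-1$ if $j<i$. At $g'$, the first fraction for this $l$ equals $1/\{u(u+g_i')\}$, where $u+g_i'\le\sum_Wg'$. Passing to $g''$ reduces $u$ by $(1-e^{-\varepsilon})g_j'\ge\varepsilon g_j'/2$, and decreases no fraction in the bracket. Thus the $i$th term of $D$ is at least $\varepsilon g_i'g_j'/\{2(\sum_Wg')^3\}$. For disjoint intervals we obtain

$$D\ge\frac\varepsilon2\sum_{W\ \mathrm{mixed}}\frac{(\min_Wg')^2}{(\sum_Wg')^3}. \tag{C3}$$

**The two diffusions.** Run the stationary matrix diffusion with generator $\Delta+\nabla\log\rho\cdot\nabla$. Its drift is Lipschitz, so on bounded time intervals its law is absolutely continuous with respect to that of a Brownian motion with the same initial law. Its singular values therefore never collide, and they never vanish if $d\ge1$, because the exceptional matrices have codimension at least two. By Itô's formula (see Bru (1989)),

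$$ds_i=\sqrt2\,dZ_i+\{b_i(s)+F_i(s)-s_i\}\,dt+\mathbf 1\{i=1\}\,d\ell,$$

where $Z$ is a standard Brownian motion in $\mathbb R^m$. If $d\ge1$, then $\ell=0$. If $d=0$, Tanaka's formula gives a continuous nondecreasing $\ell$, carried by the Lebesgue-null set of times at which $s_1=0$.

With the same $Z$, solve

$$dy_i=\sqrt2\,dZ_i+\{b_i(y)-y_i/a^2\}\,dt+\mathbf 1\{i=1\}\,d\ell',$$

with the same boundary convention, from an independent $y(0)$ distributed as $s(aG)$. The matrix Ornstein–Uhlenbeck process supplies a stationary weak solution. Concavity of $\log J$ gives pathwise uniqueness. By the Yamada–Watanabe theorem the required solution exists, and $y(t)$ has the law of $s(aG)$ for all $t$.

**The discrepancy.** Let $g,g'$ be the spacings of $s,y$, and put $V=\sum_i(g_i'-g_i)_+$. The noise cancels in $g'-g$, which is therefore continuous and of finite variation. Hence $dV=\sum_{i\in\mathcal N}d(g_i'-g_i)$.

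The boundary terms contribute
$$(\mathbf 1\{1\in\mathcal N\}-\mathbf 1\{2\in\mathcal N\})\,d(\ell'-\ell),$$
which is nonpositive. Indeed, where $y_1>s_1$, the coefficient is nonnegative and $d\ell'=0$. Where $y_1<s_1$, it is nonpositive and $d\ell=0$. On $\{y_1=s_1\}$ the measure $d(y_1-s_1)$ vanishes, and so does its singular part $d(\ell'-\ell)$.

With $F_0=0$, the remaining drift of $g_i'-g_i$ is

$$\beta_i(g')-\beta_i(g)-(F_i-F_{i-1})-(g_i'-g_i)+(1-a^{-2})g_i'.$$

By (4), $F_i-F_{i-1}\ge0$. Together with (C2), this yields

$$dV\le\{-D-V+(1-a^{-2})y_m\}\,dt.$$

Since $V\ge0$ and $V(0)\le y_m(0)$,

$$\frac1T\int_0^TE(D+V)\,dt\le\Big(1-a^{-2}+\frac1T\Big)aE\|G\|. \tag{C4}$$

Evaluating $(g,g')$ at an independent uniform time in $[0,T]$ gives a coupling with the required marginals. For $T=1$, (C3) and (C4) prove (ii). For $a=1$, let $T\to\infty$ and take a weak limit of these couplings. In the limit $V=0$, which proves (i). ∎

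## Appendix D. Proof of Theorem 3.1

Both bounds are unchanged by rescaling, so assume $L=1$, $M<\infty$ and a regular law. On the scale of $s$, the bins have width $\delta=\sqrt n\,h$. Write $i\in B$ if $\sqrt{\lambda_i}\in B$. Lemma 2.2(i) and fact (a) give $M\ge1$.

By (3), the conditional law of $s$ given $H_h$ has density proportional to $e^\psi$ with respect to $Q_h$, where $\psi=F-|s|^2/2$. The tangent space of the polytope consists of the vectors $v$ with $\sum_{i\in B}v_i=0$ for every $B$. On this space,

$$\langle v,-\nabla^2\log J\,v\rangle\ge\sum_B\sum_{\substack{i<j\\ i,j\in B}}\frac{(v_i-v_j)^2}{\delta^2}=\sum_B\frac{N_B}{\delta^2}\sum_{i\in B}v_i^2. \tag{D1}$$

Let $\omega_B=\max_{i,j\in B}|\partial_i\psi-\partial_j\psi|$, with $\omega_B=0$ for an empty bin. The component of the projected gradient of $\psi$ in bin $B$ has norm at most $\sqrt{N_B}\,\omega_B$. Both $F_i$ and $s_i$ increase with $i$, so (4) gives

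$$\sum_B\omega_B\le F_m+s_m,\qquad E(F_m+s_m)^2\le CnM^2. \tag{D2}$$

For one bin, with the other singular values fixed, (D1) and the second inequality in (A1) give $d_{TV}(s,s^B)\le C\delta E\omega_B$. Summing over $B$ and using (D2) proves (7).

For (6) we may assume $\delta\le1$, since the bound is trivial otherwise. Then $\omega_B\le\Omega+1$ for every $B$. Pinsker's inequality and the first inequality in (A1), averaged over $H_h$, give

$$d_{TV}(s,s^h)^2\le C\delta^2E\sum_B\omega_B^2\le C\delta^2E\{(\Omega+1)(F_m+s_m)\}.$$

By the Cauchy–Schwarz inequality, (4) and (D2), the right side is at most $CMn^2h^2/\log n$. ∎

## Appendix E. Proof of Theorem 3.2

Assume $L=1$ throughout.

### *Part (i)*

We may assume that the law is regular and that $\tau$ is below a small constant. Lemma 2.2(i) and (A3) give $\tau\ge1/(C\sqrt n)$, so $n$ is then large. The idea is to trap the spacings of $X$, in most windows of indices, between those of two normal matrices with nearly equal variances.

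**Scales and windows.** Put $\varepsilon=\tau^{1/60}$. Let $j_*$ be the least positive integer with $e^{j_*\varepsilon}\ge\sqrt{\tau n}$, and set

$$a_j=e^{(j_*-j)\varepsilon},\qquad 0\le j\le j_*.$$

Then $a_{j_*}=1$, $a_j^2\le C\tau ne^{-2j\varepsilon}$ and $j_*\le C\varepsilon^{-1}\log n$.

Let $R_j$ be the least power of two with $R_j\ge(j+1)^2\varepsilon^{-3}$. We have $R_{j_*+1}\le C\varepsilon^{-5}\log^2n\le\varepsilon m$. Choose an interval $\mathcal I\subset\{2,\dots,m-k\}$ whose length is the largest possible multiple of $R_{j_*+1}$. It omits at most $C\varepsilon m$ indices.

For each $j\le j_*+1$, divide $\mathcal I$ into consecutive windows of length $R_j$. These partitions are nested. Let $I$ be an independent uniform index in $\mathcal I$, and let $W_j$ be the window of the $j$th partition that contains it.

Couple $g=g(X)$ with $g^j\sim g(a_jG)$, by Lemma 2.2(ii) for $j<j_*$ and by Lemma 2.2(i) for $j=j_*$. Take the $g^j$ conditionally independent given $g$. Write $\xi_i=\log g_i$ and $\zeta_i^j=\log(g_i^j/a_j)$. Each $\zeta^j$ has the law of $\zeta$ in Lemma A.1.

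Write $\phi_i(\xi)=\phi(r_i,\dots,r_{i+k-1})$. This function depends on $k+1$ coordinates, is 2-Lipschitz in each, and is unchanged when a constant is added to all of them.

**Three events.** Each of the following fails with probability at most $C\varepsilon$.

(E1) $g_I<e^{-\varepsilon}g_I^0$.

By Markov's inequality, $P(g_I>\tau/\varepsilon)\le C\varepsilon$. Since $a_0\ge\sqrt{\tau n}$, (A3) gives $P(g_I^0\le3\tau/\varepsilon)\le C\sqrt\tau/\varepsilon\le C\varepsilon$.

(E2) For every $j<j_*$, the window $W_{j+1}$ is not mixed for $(g,g^j)$.

Put $R=R_{j+1}$. By (A3), except with probability $C/R$,

$$\min_{W_{j+1}}g^j\ge\frac{a_j}{R^2\sqrt n},\qquad \sum_{W_{j+1}}g^j\le\frac{a_jR^2}{\sqrt n}.$$

A mixed window with these two properties contributes at least $\sqrt n/(a_jR^{10})$ to (5). The expected number of such windows is thus at most $Ca_j^2R^{10}/\varepsilon$. Each is selected with probability at most $CR/n$. So (E2) fails with probability at most

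$$C\sum_j\Big(\frac1{R_{j+1}}+\tau\varepsilon^{-34}(j+1)^{22}e^{-2j\varepsilon}\Big)\le C(\varepsilon^3+\tau\varepsilon^{-57})\le C\varepsilon.$$

(E3) For every $j\le j_*$, the averages of $\zeta_i^j-E\zeta_i$ and of $\phi_i(\zeta^j)-E\phi_i(\zeta)$, over $W_j$ and over $W_{j+1}$, are at most $\varepsilon$ in absolute value.

Given $I$, each average has mean zero and, by (A2), variance at most $C/R_j$. Chebyshev's inequality bounds the failure probability by $\sum_jC/(\varepsilon^2R_j)\le C\varepsilon$.

**Trapping the spacings.** Suppose that all three events hold. Let $j$ be the least index such that $g_i\ge e^{-\varepsilon}g_i^j$ for all $i\in W_{j+1}$. The index $j_*$ has this property, and (E1) shows that $j\ge1$.

By minimality, some index in $W_j$ satisfies $g_i<e^{-\varepsilon}g_i^{j-1}$. By (E2), it follows that $g_i<g_i^{j-1}$ throughout $W_j$. Hence

$$\zeta_i^j-\varepsilon\le\xi_i-\log a_j\le\zeta_i^{j-1}+\varepsilon,\qquad i\in W_j.$$

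In particular,

$$|\xi_i-\log a_j-\zeta_i^j|\le\zeta_i^{j-1}-\zeta_i^j+3\varepsilon,\qquad i\in W_j.$$

By (E3), the right side has average at most $5\varepsilon$ over $W_j$. Now use the Lipschitz property and shift invariance of $\phi_i$, bound the last $k$ terms of the window trivially, and apply (E3) again. This gives, for $W=W_j$,

$$\Big|\frac1{|W|}\sum_{i\in W}\{\phi_i(\xi)-E\phi_i(\zeta)\}\Big|\le C\varepsilon. \tag{E4}$$

Call a window from any of the partitions *good* if it satisfies (E4). This property depends only on $X$. We have shown that $I$ lies in a good window with probability at least $1-C\varepsilon$. The maximal good windows are disjoint, because the partitions are nested. Summing (E4) over them, and bounding every other term by two, gives $E|\Phi(X)-E\Phi(G)|\le C\varepsilon$.

### *Part (ii)*

By (i), it suffices to show that $E\Phi(G)\to\int\phi\,d\nu_k$. For $X=G$ and a bounded continuous $\phi\ge0$,

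$$E\Phi(G)=\int\frac12E\sum_i\phi_i\,\mathbf 1\{m|\sqrt{\lambda_{i-1}}-x|<1\}\,dx.$$

By fact (d), Fatou's lemma and the definition of the Palm measure, the lower limit of the integrand is at least $\varrho(x)\int\phi\,d\nu_k$ for almost every $x$. Fatou's lemma in $x$ gives $\liminf E\Phi(G)\ge\int\phi\,d\nu_k$. Applying this to $1+\phi$ and $1-\phi$ proves the convergence.

### *Part (iii)*

Assumption 3 gives $\tau\le\sqrt nM/m\to0$, so (ii) yields weak convergence. Put $\Lambda=s_{I+k}-s_{I-1}$ and

$$z=\big((s_{I+l}-s_{I-1})/\Lambda\big)_{0\le l<k}.$$

This vector is a homeomorphic image of $(r_I,\dots,r_{I+k-1})$. It therefore converges weakly, and it suffices to prove its convergence in total variation.

Let $\Gamma=\Lambda^2\{1+\sum_\alpha\alpha(s)^{-2}\}$. The sum runs, with multiplicity, over the linear factors $\alpha$ of $J$ that involve one of $s_I,\dots,s_{I+k-1}$. We first show that $\Gamma$ is bounded in probability.

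Markov's inequality gives $\sqrt n\Lambda=O_P(1)$. By Lemma 2.2(i) and (A3), the expected number of $i\ge2$ with $g_i\le\theta/\sqrt n$ is at most $C\theta m$. The discrete Hardy–Littlewood maximal inequality then gives the following, except with probability $C\theta$: for each $I\le i<I+k$ and each $j\ne i$, at least half of the spacings between $s_i$ and $s_j$ exceed $\theta/\sqrt n$. On this event,

$$s_i+s_j\ge|s_i-s_j|\ge\frac{\theta|i-j|}{2\sqrt n},\qquad s_i\ge\frac{\theta(i-1)}{2\sqrt n}.$$

Hence $\sum_\alpha\alpha(s)^{-2}\le Cn\theta^{-2}\{1+n/(I-1)^2\}$, and $\Gamma=O_P(1)$.

Let $\pi$ be the conditional density of $z$, given $I$ and the singular values other than $s_I,\dots,s_{I+k-1}$. Let $\eta$ be small and $v\in[-\eta,\eta]^k$. Where $\Gamma\le1/\eta$, the points $z\pm v$ remain in the domain, and the convexity of $F$ in (3) gives

$$\frac{\pi(z+v)\pi(z-v)}{\pi(z)^2}\ge e^{-k\eta^2\Lambda^2}\prod_\alpha\Big(1-\frac{4\eta^2\Lambda^2}{\alpha(s)^2}\Big)\ge e^{-C\eta}.$$

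Thus $\{\pi(z+v)+\pi(z-v)\}/2\ge e^{-C\eta}\pi(z)$ there. For an independent uniform $v$ in the cube, it follows that

$$d_{TV}(z,z+v)\le C\eta+P(\Gamma>1/\eta).$$

For fixed $\eta$, weak convergence of $z$ makes the densities of $z+v$ converge almost everywhere. By Scheffé's lemma they converge in $L^1$. Letting $\eta\to0$ shows that the laws of $z$ form a Cauchy sequence in total variation. Their limit must be the weak limit. ∎

## Appendix F. Proof of Proposition 4.1

**(i)** Take $L=1$. Concavity of $x^{q/2}$ gives

$$\sum_is_i^q\le\sum_a\{(XX')_{aa}\}^{q/2}\le\sum_{a,b}|X_{ab}|^q.$$

For $T>0$, the spacings with $s_i\le T$ sum to at most $T$. The expected number of other indices is at most $np\mu_qT^{-q}$. Hence $m\tau\le T+np\mu_qT^{-q}$. Take $T=(np\mu_q)^{1/(q+1)}$.

**(ii)** Fix $a\ge1$, put $t_i=a(n+i)$, and let

$$\rho(X)\propto\exp\Big\{\sum_it_is_i(X)-|X|^2/2\Big\}.$$

The sum is a nonnegative combination of Ky Fan norms, so Assumption 2 holds with $L=1$. With $u=s-t$, the density of $s$ is proportional to $J(s)e^{-|u|^2/2}$.

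Integrate by parts against the vector field $u$. The boundary flux is nonnegative, since $t$ lies in the convex domain. Using also the concavity of $\log J$, we get

$$E|u|^2\le m+E\langle u,\nabla\log J(s)\rangle\le m+E\langle u,\nabla\log J(t)\rangle.$$

Now $|\partial_i\log J(t)|\le C+|\log\{i/(m+1-i)\}|$, so $|\nabla\log J(t)|^2\le Cm$. Therefore $E|u|^2\le Cm$, with $C$ independent of $a$.

For fixed $a$, this gives $\mu_2=O(n)$ and $m^{-1}\sum_iEg_i=O(1)$. Since $g_i=a+u_i-u_{i-1}$ for $i\ge2$, the choice $\phi(r)=\min(1,|r|)$ gives $E\Phi(X)\le C/a$. On the other hand, $\nu_1$ has a density by Theorem 3.2(iii) applied to $G$, so $\int\phi\,d\nu_1>0$. The conclusion of Theorem 3.2(ii) fails for large fixed $a$. ∎
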